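# RECIPROCITY BETWEEN MATÉRN TYPES II AND III, AND A SHARP PHASE TRANSITION FOR TYPE II IN DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Matérn Type III process has an explicit likelihood, and the Type II process has explicit moments. In this paper the two formulas are shown to be the same. In any bounded window, the likelihood of either process is, up to an elementary factor, the product density of the other at negative intensity. Let $\lambda_*$ be the radius of convergence of the stationary Type III intensity in $\mathbb R^d$, as a power series in the primary intensity $\lambda$. For $d\ge2$ this radius is finite, and the Type II process has a phase transition exactly there. Its void probabilities for large cubes have the same exponential rate as those of the primary Poisson process if and only if $\lambda\le\lambda_*$. Its likelihood is locally stable, uniformly in the window, if and only if $\lambda<\lambda_*$. The same methods show that for $d\ge2$ the Type III intensity has a singularity at $-\lambda_*$ stronger than any pole, and they determine $\lambda_*$ asymptotically as $d\to\infty$.

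*Keywords:* Local stability; point process; random sequential adsorption; thinning; void probability.

*AMS Subject Classification:* Primary 60G55. Secondary 60F10; 62M30; 82B26.

## 1. Introduction

Regularly spaced point patterns are often modeled by thinning a Poisson process. Two of the thinning rules of Matérn [12] use time marks, and each has something that the other lacks. The product densities of Type II are explicit [12, 21], but its likelihood is usually regarded as out of reach. The likelihood of Type III was found by Huber and Wolpert [10] and has since been used for Bayesian inference [16], but its moments in the plane are known only through bounds, series and simulation [7, 13, 14].

Huber and Wolpert single out Type III as an exception among repulsive models. This raises a question: what is the likelihood of Type II, and does it behave as well as that of Type III?

The answer comes from evaluating their formula at negative intensity, which exchanges the two types, and exchanges likelihoods with moments. The Type II likelihood is therefore governed by the Type III intensity on the negative axis. For $d\ge2$ that function has a singularity at a finite point $-\lambda_*$. Below $\lambda_*$, a large hole in a Type II pattern conceals almost no primary points. Above $\lambda_*$, it conceals a positive density of them.

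The nearest known analogue is the relation between Shearer's process and the hard-core gas at negative fugacity [9, 19, 20]. There the singularity marks the intensity beyond which the process ceases to exist, whereas Type II exists at every intensity. The expansion of the Type III intensity in growth histories is classical [6, 8]. Bouch [3] proved that some trees with $n$ edges in $\mathbb Z^2$ can be grown in at least $n!/C^n$ orders; see also [2] and, for every $n$, [22]. The finiteness of $\lambda_*$ is a continuum counterpart of his theorem. Bounds of this kind lose a factor $C^n$, so they neither identify a threshold nor describe the singularity. Both are done here. The reciprocity, the sharp threshold and the bounds on the singularity appear to be new.

Section 2 proves the reciprocity, and Section 3 finds the exact local stability constant of Type II. Section 4 establishes the phase transition in Theorem 4.1. Section 5 locates $\lambda_*$ in high dimensions and bounds the singularity from both sides.

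## 2. The Matérn Point Processes

Fix $R>0$, and call two points of $\mathbb R^d$ *neighbors* if their distance is less than $R$. Let $B(y)$ be the open ball of radius $R$ about $y$, and let $v$ be its volume. For a set $x$ of points, marked or not, $B(x)$ is the union of their balls and $\#(x)$ is their number.

The primary process in a Borel window $\mathcal S\subseteq\mathbb R^d$ is a Poisson process of unit rate on $\mathcal S\times(0,\lambda]$. The second coordinate is the time mark. Type II retains the primary points that have no earlier neighbor. Type III retains those that have no earlier *retained* neighbor. Points that are not retained are *hidden*.

Integrals over finite subsets $z$ of a Borel set $E$ are taken with respect to the measure
$$\int h(z)\,dz:=\sum_{k\ge0}\frac1{k!}\int_{E^k}h(\{z_1,\dots,z_k\})\,dz_1\cdots dz_k .$$
If $E$ has finite volume $|E|$, the unit rate Poisson law is $e^{-|E|}dz$. For $h\ge0$, the multinomial theorem gives
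$$\int\sum_{z=z_1\sqcup\dots\sqcup z_K}h(z_1,\dots,z_K)\,dz=\int\!\cdots\!\int h(z_1,\dots,z_K)\,dz_1\cdots dz_K,\tag{2.1}$$
where the sum is over ordered partitions of $z$ into possibly empty parts.

### 2.1. Likelihood Function for Matérn II

Let $\mathcal S$ be bounded. Write $g_{\rm II}(x\mid\lambda)$ and $g_{\rm III}(x\mid\lambda)$ for the densities of the two processes with respect to $dx$. These are the likelihood functions. Write $\rho_{\rm II}$ and $\rho_{\rm III}$ for the product densities. For either type [5, §5.4],
$$\rho(x)=\int g(x\cup w)\,dw,\qquad g(x)=\int(-1)^{\#(w)}\rho(x\cup w)\,dw.\tag{2.2}$$
The hard core bounds $\#(w)$, so these series have finitely many terms.

**Theorem 2.1.** *In any bounded window $\mathcal S$, the four densities have versions that extend to entire functions of $\lambda$ and satisfy*
$$g_{\rm III}(x\mid\lambda)=(-1)^{\#(x)}e^{-\lambda|\mathcal S|}\,\rho_{\rm II}(x\mid-\lambda),\tag{2.3}$$
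$$g_{\rm II}(x\mid\lambda)=(-1)^{\#(x)}e^{-\lambda|\mathcal S|}\,\rho_{\rm III}(x\mid-\lambda).\tag{2.4}$$

*Proof.* All four densities vanish if $x$ contains two neighbors. Otherwise let $x=\{x_1,\dots,x_n\}$. For $t\in(0,1]^n$, let $A(x,t)$ be the volume of the shadow $\bigcup_i(B(x_i)\cap\mathcal S)\times(t_i,1]$. In the present normalization, the formula of Huber and Wolpert [10, Theorem 2.1 and (2.6)] is
$$g_{\rm III}(x\mid\lambda)=e^{-\lambda|\mathcal S|}\lambda^n\int_{(0,1]^n}e^{\lambda A(x,t)}\,dt.\tag{2.5}$$

Now add the points $x_i$ to the primary process with times $\lambda(1-t_i)$. Type II retains all of them exactly when there is no primary point in
$$\bigcup_i\,(B(x_i)\cap\mathcal S)\times\big(0,\lambda(1-t_i)\big).$$
This set is the shadow, reflected and stretched in time, and it has volume $\lambda A(x,t)$. The multivariate Mecke formula gives
$$\rho_{\rm II}(x\mid\lambda)=\lambda^n\int_{(0,1]^n}e^{-\lambda A(x,t)}\,dt .$$
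Both expressions are entire, and comparing them proves (2.3). By (2.2) the other two densities are also entire, and
$$\begin{aligned}\rho_{\rm III}(x\mid-\lambda)&=\int g_{\rm III}(x\cup w\mid-\lambda)\,dw\\&=(-1)^ne^{\lambda|\mathcal S|}\int(-1)^{\#(w)}\rho_{\rm II}(x\cup w\mid\lambda)\,dw=(-1)^ne^{\lambda|\mathcal S|}g_{\rm II}(x\mid\lambda).\end{aligned}$$
This is (2.4). ∎

### 2.2. Connection with RSA

The stationary Type III process is random sequential adsorption (RSA) run until time $\lambda$. It is well defined, and on any bounded set it almost surely agrees with the process in the window $[-L,L]^d$ for all large $L$ [13, 15]. By the Mecke formula its intensity is
$$\varrho(\lambda)=\int_0^\lambda\phi(s)\,ds,$$
where $\phi(s)$ is the probability that the process with parameter $s$ has no point in $B(0)$.

**Definition 2.1.** A *chain* is a sequence of marked points with increasing times, in which consecutive points are neighbors. A finite marked configuration $z$ *grows from* a bounded Borel set $U\subset\mathbb R^d$ if each of its points lies in $U$ or has an earlier neighbor in $z$. A *history from $U$* is a sequence $(y_1,\dots,y_n)$ with $y_j\in U\cup B(\{y_1,\dots,y_{j-1}\})$ for every $j$.

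Let $F^{\mathcal S}_U(\lambda)$ be the $dz$-measure of the configurations in $\mathcal S\times(0,\lambda]$ that grow from $U$. Listing points in time order gives
$$F_U^{\mathcal S}(\lambda)=\sum_{n\ge0}m_n^{\mathcal S}(U)\frac{\lambda^n}{n!},$$
where $m_n^{\mathcal S}(U)$ is the volume of the set of histories from $U$ in $\mathcal S^n$. The coefficients increase with $U$ and $\mathcal S$. Separating the first $k$ points of a history gives the power series identity
$$\frac{d^k}{d\lambda^k}F_U^{\mathcal S}=\int F^{\mathcal S}_{U\cup B(\{y_1,\dots,y_k\})}\,dy_1\cdots dy_k,\tag{2.6}$$
the integral being over histories from $U$ in $\mathcal S^k$.

The superscript is dropped when $\mathcal S=\mathbb R^d$. Put
$$F(\lambda):=F_{B(0)}(\lambda)=\sum_{n\ge0}a_n\lambda^n,$$
and let $\lambda_*$ be the radius of convergence of $F$. The $j$th point of a history from $B(0)$ ranges over a set of volume at most $jv$. Hence $a_n\le v^n$ and $\lambda_*\ge1/v$.

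**Lemma 2.1.** *The intensity $\varrho$ extends analytically to the half-plane $\operatorname{Re}\lambda>-\lambda_*$, and $\varrho'(-\lambda)=F(\lambda)$ for $|\lambda|<\lambda_*$. In particular, $\lambda_*$ is the radius of convergence of the Taylor series of $\varrho$ at zero.*

*Proof.* Let $\mathcal S$ be bounded. All Type II points lie in $U$ exactly when the primary process grows from $U$. Hence
$$F_U^{\mathcal S}(\lambda)=e^{\lambda|\mathcal S|}\int_{x\subset U}g_{\rm II}(x\mid\lambda)\,dx$$
for $\lambda>0$, and so for all complex $\lambda$. By inclusion–exclusion and (2.4),
$$\mathrm P(\text{no Type III point in }U)=\int_{x\subset U}(-1)^{\#(x)}\rho_{\rm III}(x\mid\lambda)\,dx=F_U^{\mathcal S}(-\lambda).$$
This recovers the expansion of [6, 8]. It also shows that $F_U^{\mathcal S}(-\lambda)\ge0$ for all $U$ and $\lambda\ge0$. By (2.6), the function $\lambda\mapsto F_U^{\mathcal S}(-\lambda)$ is completely monotone.

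Take $U=B(0)$ and $\mathcal S=[-L,L]^d$, and let $L\to\infty$. Dominated convergence gives $\phi(\lambda)=F(-\lambda)$ for $0\le\lambda<\lambda_*$. Pointwise limits preserve complete monotonicity, so Bernstein's theorem [18, Chapter 1] gives a random variable $W\ge0$ with $\phi(\lambda)=\mathrm E\,e^{-\lambda W}$ for all $\lambda\ge0$. Its moments are $n!\,a_n$, so this transform is analytic for $\operatorname{Re}\lambda>-\lambda_*$. ∎

For $d=1$, Rényi's solution [7, 17] is $\phi(\lambda)=\exp\{-2\int_0^{\lambda R}(1-e^{-s})s^{-1}ds\}$. This is entire, so $\lambda_*=\infty$ on the line.

## 3. Local stability

A density is *locally stable* with constant $\kappa$ if $g(x\cup\{y\})\le\kappa\,g(x)$ for almost all $(x,y)$. This is the standard hypothesis for dominated coupling from the past [11]. Adding a point with mark $s\in(0,1]$ increases the shadow volume by at most $v(1-s)$. By (2.5), Type III is therefore locally stable in every window and at every intensity, with constant $(e^{\lambda v}-1)/v$. The answer for Type II uses the following bounds.

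**Lemma 3.1.** *The inequality $F_{U\cup U'}\le F_UF_{U'}$ holds coefficient by coefficient. If $\lambda_*<\infty$, then*
$$F(\lambda)\ge\frac1{v(\lambda_*-\lambda)},\qquad0\le\lambda<\lambda_*.\tag{3.1}$$

*Proof.* Let $z$ grow from $U\cup U'$. Let $z'$ be the set of its points that lie on a chain in $z$ starting in $U$. Then $z'$ grows from $U$. No point of $z\setminus z'$ lies in $U$ or has an earlier neighbor in $z'$, so $z\setminus z'$ grows from $U'$. The first claim follows from (2.1).

The rest is the argument for mean-field bounds in percolation [1]. By (2.6), $F'\le vF^2$ coefficient by coefficient. Hence the partial sums $F_N$ satisfy $F_N'\le vF_N^2$ on $[0,\infty)$. For $\lambda'>\lambda_*$ this gives
$$1/F_N(\lambda)\le1/F_N(\lambda')+v(\lambda'-\lambda).$$
Let $N\to\infty$ and then $\lambda'\downarrow\lambda_*$. ∎

**Theorem 3.1.** *Let $d\ge1$. For $\lambda<\lambda_*$, the smallest local stability constant for Type II that is valid in all bounded windows is $-\varrho(-\lambda)$. For $\lambda\ge\lambda_*$, no finite constant is valid in all bounded windows.*

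*Proof.* By (2.1), a version of $e^{\lambda|\mathcal S|}g_{\rm II}(x\mid\lambda)$ is
$$G(x)=\int_{(0,\lambda]^{\#(x)}}\int\mathbf 1\{\text{the Type II thinning of }(x,t)\cup z\text{ is }x\}\,dz\,dt .$$
Suppose that a configuration with hidden points $z$ thins to $x\cup\{y\}$. Let $z'$ be the set of hidden points that lie on a chain starting in $x$. Then $x\cup z'$ thins to $x$. Each point of $z\setminus z'$ has an earlier neighbor, which cannot be in $x\cup z'$, so $\{y\}\cup(z\setminus z')$ thins to $\{y\}$. By (2.1),
$$G(x\cup\{y\})\le G(x)\,G(\{y\}).$$
Equality holds for $x=\emptyset$, because $G(\emptyset)=1$.

A configuration thins to $\{y\}$ exactly when $y$ is its earliest point and the remainder grows from $B(y)$. Hence
$$G(\{y\})=\int_0^\lambda F^{\mathcal S}_{B(y)}(s)\,ds\le\int_0^\lambda F(s)\,ds .$$
Conversely, $G(\{y\})\ge\int_0^\lambda F_N(s)\,ds$ whenever $\mathcal S$ contains the ball of radius $NR$ about $y$. The best constant is therefore $\int_0^\lambda F(s)\,ds$. This equals $-\varrho(-\lambda)$ for $\lambda<\lambda_*$ by Lemma 2.1, and is infinite for $\lambda\ge\lambda_*$ by (3.1). ∎

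## 4. Void probabilities

Theorem 3.1 concerns finite windows. This section shows that the same threshold appears in the stationary Type II process.

Let $Q_L=[0,L)^d$, and let $p_L(\lambda)$ be the probability that this process has no point in $Q_L$. Its restrictions to sets at distance at least $2R$ are independent, so $p_L\le p_\ell^{\lfloor L/(\ell+2R)\rfloor^d}$. Letting $L\to\infty$ and then $\ell\to\infty$ shows that
$$I(\lambda):=-\lim_{L\to\infty}L^{-d}\log p_L(\lambda)$$
exists. Increasing $\lambda$ only adds Type II points, so $I$ is nondecreasing. A cube with no primary points is void, so $p_L\ge e^{-\lambda L^d}$ and $I(\lambda)\le\lambda$.

Let $U_L$ be the part of $Q_L$ within distance $R$ of its complement. If $Q_L$ is void, the primary points in $Q_L$ grow from $U_L$. For $L\ge1$ this set is covered by $CL^{d-1}$ balls of radius $R$, so Lemma 3.1 gives
$$p_L(\lambda)\le e^{-\lambda L^d}F_{U_L}(\lambda)\le e^{-\lambda L^d}F(\lambda)^{CL^{d-1}}.\tag{4.1}$$
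Thus $I(\lambda)=\lambda$ for $\lambda<\lambda_*$.

For the converse, the divergence of $F$ must be turned into a gain of volume order. A sparse network of very early points will carry seeds throughout $Q_L$, and a large cluster will then be grown from each seed.

Assume from now on that $d\ge2$. Rescaling space and time leaves $\lambda v$, $\lambda_*v$ and $Iv$ unchanged, so the lemmas and proofs below take $R=\sqrt{d+3}$. A *site* is a cube $u+[0,1)^d$ with $u\in\mathbb Z^d$. Two sites are *adjacent* if they share a face. Points in equal or adjacent sites are neighbors, and $v\ge1$.

For integers $D\ge1$ and $k\ge0$, put $L=2^kD$ and divide $Q_L$ into $K=2^{kd}$ *cells* of side $D$.

### 4.1. A network of early points

The next lemma adapts the hierarchical idea of Bouch [3]. A network with a single level was used by Burdzy and Pal [4] for labelings with one peak.

**Lemma 4.1.** *Let $0<\delta\le1$, and choose one target site in each cell. There are a set $T$ of sites in $Q_L$, containing the targets, and intervals $J_u\subseteq(0,\delta]$ for $u\in T$, with the following properties.*

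*(a) Each $u\in T$, other than the site at the origin, is adjacent to some $u'\in T$ with $J_{u'}$ entirely before $J_u$.*

*(b) $\prod_{u\in T}|J_u|\ge e^{-Kb(D,\delta)}$, where $b(D,\delta):=9dD\log(2dD/\delta)$.*

*Proof.* The *corner* of a cube is its site with smallest coordinates. Stage $0$ consists of a shortest lattice walk from the corner of each cell to its target. For $1\le j\le k$, stage $j$ consists of shortest walks from the corner of each dyadic block of side $2^jD$ to the corners of its $2^d$ sub-blocks.

Stage $0$ has $K$ walks of at most $dD$ steps. Stage $j\ge1$ has $K2^{-(j-1)d}$ walks of at most $2^{j-1}dD$ steps. Since $d\ge2$, every stage $j\ge0$ has at most $2^{1-j}KdD$ steps in total.

Divide $(2^{-j-1}\delta,2^{-j}\delta]$ into $2^jdD$ equal slots. The $i$th step of a walk of stage $j$ offers the $i$th of these slots to the site that it enters. The origin is offered $(0,2^{-k-1}\delta]$. Let $T$ be the set of sites that receive an offer, and let $J_u$ be the earliest slot offered to $u$.

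Any two slots are equal or disjoint. Each walk starts at the origin or at a site entered in a higher stage, and higher stages have earlier slots. Hence the site preceding $u$ on the walk that offered $J_u$ was itself offered an earlier slot. This proves (a).

Put $h=\log(2dD/\delta)\ge\log4$. A slot of stage $j$ has length $\delta/(2\cdot4^jdD)\ge e^{-(j+1)h}$, and the slot of the origin has length at least $e^{-(k+1)h}$. Therefore
$$-\sum_{u\in T}\log|J_u|\le(k+1)h+KdDh\sum_{j\ge0}(j+1)2^{1-j}\le9KdDh.\qquad∎$$

### 4.2. Superposition of clusters

Clusters grown from different seeds may overlap, and then one configuration arises in several ways. Keeping them apart could require a spacing of order $n$ for clusters of size $n$, which would make the network too expensive. Instead they are allowed to overlap, and the multiple counting is controlled on average.

**Lemma 4.2.** *Let $\lambda>0$, $n\ge1$ and $\mathcal S=[-nR,L+nR]^d$. Let $Y=\{y_1,\dots,y_K\}$, where the $y_i$ are independent and $y_i$ is uniform in the $i$th cell. Then*
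$$\log\mathrm E\,F^{\mathcal S}_{B(Y)}(\lambda)\ge K\big\{\log(a_n\lambda^n)-vn(n+1)D^{-d}\big\}.$$

*Proof.* Fix $Y$. Call a partition $z=z_1\sqcup\dots\sqcup z_K$ *admissible* if each $z_i$ grows from $B(y_i)$. Given such a partition and a point $p\in z$, call $i$ *eligible* for $p$ if $p$ is a neighbor of $y_i$ or of an earlier point of $z_i$. Let $\nu(p)\ge1$ be the number of eligible indices.

Suppose $z$ grows from $B(Y)$. Go through its points in time order, assigning each to a uniformly chosen eligible index. This produces any given admissible partition with probability $\prod_p\nu(p)^{-1}$. If $z$ does not grow from $B(Y)$, it has no admissible partition. Hence
$$\mathbf 1\{z\text{ grows from }B(Y)\}=\sum_{\text{admissible}}\ \prod_{p\in z}\nu(p)^{-1}.$$

Keep only the partitions with $\#(z_i)=n$ for all $i$. Their points automatically lie in $\mathcal S$. By (2.1),
$$F^{\mathcal S}_{B(Y)}(\lambda)\ge(a_n\lambda^n)^K\,\mathrm E\Big[\prod_p\nu(p)^{-1}\,\Big|\,Y\Big].$$
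In this expectation $z_i=y_i+\xi_i$. The $\xi_i$ are independent of each other and of $Y$, and their common law is $dz$ normalized on the $n$-point configurations that grow from $B(0)$.

For $p\in z_i$, the number $\nu(p)-1$ is at most the number of neighbors of $p$ in the sets $\{y_j\}\cup z_j$ with $j\ne i$. The cells are disjoint, so the conditional mean of this number given $(y_i,\xi_i)$ is at most
$$D^{-d}\int_{\mathbb R^d}\mathrm E\,\#\{q\in\{0\}\cup\xi_1:\ y+q\in B(p)\}\,dy=(n+1)vD^{-d},$$
where $p$ is held fixed. There are $Kn$ points $p$, and $\log\nu\le\nu-1$. Thus
$$\mathrm E\sum_p\log\nu(p)\le Kvn(n+1)D^{-d},$$
and Jensen's inequality completes the proof. ∎

**Lemma 4.3.** *For $\lambda>0$, $0<\delta\le1$ and integers $n,D\ge1$,*
$$D^d\{\lambda+\delta-I(\lambda+\delta)\}\ge\log(a_n\lambda^n)-vn(n+1)D^{-d}-b(D,\delta).\tag{4.2}$$

*Proof.* Take $\mathcal S$ as in Lemma 4.2. Fix the targets and apply Lemma 4.1. Consider the event that the primary process in $\mathcal S\times(0,\lambda+\delta]$ has both of the following properties.

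- Up to time $\delta$, it consists of exactly one point in $u\times J_u$ for each $u\in T$.
- After time $\delta$, it grows from $B(Y)$, where $Y$ is the set of those early points that lie in targets.

On this event, every primary point of $\mathcal S$ outside the site at the origin has an earlier neighbor. Hence $[1,L)^d$ is void, whatever happens outside $\mathcal S$. It follows that
$$p_{L-1}(\lambda+\delta)\ge e^{-(\lambda+\delta)|\mathcal S|}\,e^{-Kb(D,\delta)}\,\mathrm E\,F^{\mathcal S}_{B(Y)}(\lambda),$$
where the points of $Y$ are independent and uniform in their targets.

Average over independent uniform choices of the targets, and apply Lemma 4.2. Then take logarithms, divide by $K$, and let $k\to\infty$. ∎

### 4.3. The phase transition

**Theorem 4.1.** *Let $d\ge2$ and $R>0$. Then $\lambda_*<\infty$, and*
$$I(\lambda)=\lambda\quad\text{for }\lambda\le\lambda_*,\qquad I(\lambda)\le\lambda-\frac1{4v}\Big(\log\frac\lambda{\lambda_*}\Big)^2\quad\text{for }\lambda>\lambda_*.$$

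*Proof.* Apply Lemma 4.1 with $D=\delta=1$, so that every site of $Q_L$ is a target. With probability at least $\exp\{-L^d(1+b(1,1))\}$, the primary process in $Q_L\times(0,1]$ consists of one point in each set $u\times J_u$. Every later point of $Q_L$ then has an earlier neighbor in its own site, so $[1,L)^d$ is void for all $\lambda\ge1$. Hence $I$ is bounded. Since $I(\lambda)=\lambda$ for $\lambda<\lambda_*$ by (4.1), it follows that $\lambda_*<\infty$. Monotonicity and the bound $I(\lambda)\le\lambda$ give $I(\lambda_*)=\lambda_*$.

Now let $\lambda>\lambda_*$. Choose $0<\delta\le1$ with $\lambda-\delta>\lambda_*$, and choose $0<\eta<\log\{(\lambda-\delta)/\lambda_*\}$. By the definition of $\lambda_*$, there are infinitely many $n$ with $a_n(\lambda-\delta)^n\ge e^{\eta n}$. For these $n$, apply (4.2) with $\lambda-\delta$ in place of $\lambda$ and with $D=\lceil(2vn/\eta)^{1/d}\rceil$:
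$$\lambda-I(\lambda)\ge\frac{\eta n}{D^d}-\frac{vn(n+1)}{D^{2d}}-\frac{b(D,\delta)}{D^d}.$$
As $n\to\infty$, the last term vanishes because $d\ge2$. The right side therefore tends to $\eta^2/(2v)-\eta^2/(4v)=\eta^2/(4v)$. Finally let $\eta$ increase to its upper bound, and let $\delta\downarrow0$. ∎

The transition has a direct meaning for inference about the hidden points.

**Corollary 4.1.** *Let $d\ge2$. Condition the stationary Type II process to have no point in $Q_L$, and let $N_L$ be the number of primary points in $Q_L$. If $\lambda<\lambda_*$, the conditional mean of $N_L$ is $O(L^{d-1})$. If $\lambda>\lambda_*$, there is $\beta>0$ such that $N_L>\beta L^d$ with conditional probability tending to one.*

*Proof.* Let $\lambda<\lambda'<\lambda_*$. The argument for (4.1), together with $p_L\ge e^{-\lambda L^d}$, bounds the conditional mean of $(\lambda'/\lambda)^{N_L}$ by $F_{U_L}(\lambda')\le F(\lambda')^{CL^{d-1}}$. Jensen's inequality gives the first claim.

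For $0<\beta<\lambda$, the unconditional Chernoff bound is
$$\mathrm P(N_L\le\beta L^d)\le\exp\{-L^d[\lambda-\beta\log(e\lambda/\beta)]\}.$$
If $\lambda>\lambda_*$, then $I(\lambda)<\lambda$, so this bound is $o(p_L)$ for small $\beta$. ∎

## 5. Applications

Because $I(\lambda_*)=\lambda_*$, Lemma 4.3 can be read as an upper bound on the coefficients of the RSA series. Take $\delta=1/\{v(n+1)\}$ and $\lambda=\lambda_*-\delta$ in (4.2). Since $\lambda_*\ge1/v$, we have $(\lambda/\lambda_*)^n\ge e^{-1}$. Thus, for $d\ge2$, $R=\sqrt{d+3}$ and all integers $n,D\ge1$,
$$\log(a_n\lambda_*^n)\le1+vn(n+1)D^{-d}+9dD\log\{2dDv(n+1)\}.\tag{5.1}$$

### 5.1. High dimensions

**Theorem 5.1.** *As $d\to\infty$,*
$$1\le\lambda_*v\le1+O\big(d^2(15/16)^{d/4}\big).$$

*Proof.* The lower bound was shown in Section 2.2. Put $\theta=(15/16)^{d/2}$. If two centers are at least $R/2$ apart, the intersection of their balls lies within distance $R\sqrt{15/16}$ of the midpoint. It therefore has volume at most $\theta v$.

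Consider histories from $B(0)$ in which $y_0=0,y_1,\dots,y_n$ are pairwise at least $R/2$ apart. Given $y_0,\dots,y_{j-1}$, the point $y_j$ may be placed anywhere that lies in exactly one of their balls and is at least $R/2$ from the center of that ball. This region has volume at least
$$jv\{1-(j-1)\theta-2^{-d}\}\ge jv(1-n\theta).$$
Hence $a_n\ge v^n(1-n\theta)^n$ whenever $n\theta<1$.

For $R=\sqrt{d+3}$, Stirling's bound gives $v\le\{2\pi e(d+3)/d\}^{d/2}\le7^d$. Take $D=14$ and $n=\lceil\theta^{-1/2}\rceil$. For large $d$ we have $n(n+1)\le2^d$, so the right side of (5.1) is $O(d^2)$. Therefore
$$\log(\lambda_*v)\le-\log(1-n\theta)+O(d^2/n)=O(d^2\theta^{1/2}).\qquad∎$$

### 5.2. The singularity of the RSA series

The bound (3.1) would allow a simple pole at $-\lambda_*$. The true singularity is much stronger. A large cluster must contain a long chain, and the next lemma shows that long chains can carry appreciable weight only if $F$ is very large. In this subsection, $c$ and $C$ denote positive constants that depend only on $d$ and $R$.

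**Lemma 5.1.** *Let $d\ge2$. For $0<\lambda<\lambda_*$ and $n\ge2$,*
$$a_n\lambda^n\le C\,F(\lambda)^2\exp\{-c\,n^{1/d}/\log n\}.$$

*Proof.* The left side is the measure of the set of $n$-point configurations $z$ in $\mathbb R^d\times(0,\lambda]$ that grow from $B(0)$. Put
$$r=\Big(\frac n{e^2\lambda_*v}\Big)^{1/d},\qquad M=\lceil\log_{3/2}n\rceil,\qquad\ell=\Big\lceil\frac r{M+1}\Big\rceil .$$
Cover $(0,\lambda]$ by $(0,\lambda/n]$ and the $M$ intervals $(\tau,3\tau/2]$ with $\tau=(3/2)^i\lambda/n$, $0\le i<M$.

If $z$ has a point at distance at least $rR$ from the origin, then following earlier neighbors back to $B(0)$ gives a chain of at least $r$ points. One of the $M+1$ intervals contains the times of $\ell$ consecutive points of this chain. Hence the following three cases cover every $z$.

**Case I:** *All points are within distance $rR$ of the origin.* These configurations have measure at most $(\lambda vr^d)^n/n!\le e^{-n}$.

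**Case II:** *At least $\ell$ points have times in $(0,\lambda/n]$.* Under the normalized measure, the times are the order statistics of $n$ independent uniform variables on $(0,\lambda]$. This case therefore has measure at most
$$a_n\lambda^n\binom n\ell n^{-\ell}\le F(\lambda)/\ell!.$$

**Case III:** *There is a chain $\gamma$ of $\ell$ points with times in $(\tau,3\tau/2]$, for one of the values $\tau$ above.* Let $y_1,\dots,y_\ell$ be its locations. Let $z'$ be the set of points of $z\setminus\gamma$ that lie on a chain starting in $\gamma$, and put $z''=z\setminus(\gamma\cup z')$.

As in Lemma 3.1, $z'$ grows from $B(\gamma)$ and $z''$ grows from $B(0)$. The times of $z'$ lie in $(\tau,\lambda]$. Any earlier neighbor of the first point of $\gamma$ belongs to $z''$. Hence $y_1$ lies in $B(0)\cup B(z'')$, which has volume at most $nv$.

Now apply (2.1) to the partition $(z'',\gamma,z')$. By (2.6), integration over $z'$ and $y_2,\dots,y_\ell$ contributes at most the derivative
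$$F^{(\ell-1)}(\lambda-\tau)\le(\ell-1)!\,\tau^{1-\ell}F(\lambda).$$
This inequality holds because all terms of the Taylor expansion of $F(\lambda)$ about $\lambda-\tau$ are nonnegative. The ordered times of $\gamma$ contribute at most $(\tau/2)^\ell/\ell!$. The location $y_1$ contributes at most $nv$, and $z''$ at most $F(\lambda)$. The product is at most $nv\lambda\,2^{-\ell}F(\lambda)^2$.

Adding the three cases gives
$$a_n\lambda^n\le e^{-n}+F(\lambda)/\ell!+Mnv\lambda_*2^{-\ell}F(\lambda)^2 .$$
Since $F\ge1$ and $\ell\ge c\,n^{1/d}/\log n$, the lemma follows. ∎

**Theorem 5.2.** *Let $d\ge2$ and $R>0$. For all sufficiently small $\epsilon>0$,*
$$c\,\epsilon^{-\frac1{d-1}}\Big(\log\frac1\epsilon\Big)^{-\frac d{d-1}}\ \le\ \log\varrho'(-\lambda_*+\epsilon)\ \le\ C\,\epsilon^{-\frac2{d-1}}\Big(\log\frac1\epsilon\Big)^{\frac{d+1}{d-1}}.$$
*In particular, the singularity of $\varrho$ at $-\lambda_*$ is neither a pole nor an algebraic branch point.*

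*Proof.* By Lemma 2.1, the middle term is $f(\lambda_*-\epsilon)$, where $f=\log F$.

For the upper bound, put $\alpha=2/(d+1)<1$ and take $D=\lceil n^\alpha\rceil$ in (5.1). This gives
$$a_n\lambda_*^n\le\exp\{Cn^\alpha\log(n+1)\}.$$
Using $(1-\epsilon/\lambda_*)^n\le e^{-n\epsilon/\lambda_*}$, it follows that
$$f(\lambda_*-\epsilon)\le\sup_{n\ge0}\Big\{Cn^\alpha\log(n+1)-\frac{n\epsilon}{2\lambda_*}\Big\}+\log\sum_{n\ge0}e^{-n\epsilon/(2\lambda_*)}.$$
The last term is $O(\log(1/\epsilon))$. The expression in braces is positive only when $n=O\big(\{\epsilon^{-1}\log(1/\epsilon)\}^{1/(1-\alpha)}\big)$. So the supremum is $O\big(\epsilon^{-\alpha/(1-\alpha)}\{\log(1/\epsilon)\}^{1/(1-\alpha)}\big)$, which is the stated bound.

For the lower bound, (3.1) shows that $f(\lambda)\to\infty$ as $\lambda\uparrow\lambda_*$. Consider $\lambda\in[\lambda_*/2,\lambda_*)$ with $f=f(\lambda)\ge3$, and put $N=C_1(f\log f)^d$. If $C_1$ is a large enough constant, then $c\,n^{1/d}/\log n\ge2f$ for all $n>N$, where $c$ is the constant of Lemma 5.1. That lemma gives
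$$\lambda f'(\lambda)=\sum_n\frac{n\,a_n\lambda^n}{F(\lambda)}\le N+C\sum_{n>N}n\exp\Big\{-\frac{c\,n^{1/d}}{2\log n}\Big\}\le N+C .$$
Thus $f'\le C(f\log f)^d$ near $\lambda_*$. Put $f_\epsilon=f(\lambda_*-\epsilon)$ and integrate from $\lambda_*-\epsilon$ to $\lambda_*$:
$$C\epsilon\ge\int_{f_\epsilon}^{2f_\epsilon}\frac{ds}{(s\log s)^d}\ge\frac c{f_\epsilon^{\,d-1}(\log f_\epsilon)^d}.$$
If $f_\epsilon\ge1/\epsilon$, the lower bound holds already. Otherwise $\log f_\epsilon\le\log(1/\epsilon)$, and it follows from the last display. ∎

## 6. Discussion

The shadow that gives the likelihood of Type III also gives, once time is reversed, the moments of Type II. The difficult quantities of the two models are therefore the same as well. The singularity that limits the RSA series lies at a negative time, where adsorption has no meaning, but it is the exact critical point of another of Matérn's processes. The parameter values fitted in [10] have $\lambda v\approx0.14$ for the towns and $0.11$ for the pines, well below $\lambda_*v\ge1$.

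Several questions remain open:

- **The exponent.** In the plane, Theorem 5.2 places $\log\varrho'(-\lambda_*+\epsilon)$ between $\epsilon^{-1}$ and $\epsilon^{-2}$, up to logarithmic factors. The exact power is not determined here.
- **The order of the transition.** Theorem 4.1 shows that $\lambda-I(\lambda)$ grows at least quadratically just above $\lambda_*$. Linear growth would make the transition first order.
- **Computation.** Theorems 2.1 and 3.1 identify and bound the Type II likelihood, but they do not supply an algorithm. It would be useful to know whether it can be approximated in polynomial time for every $\lambda<\lambda_*$.

## References

[1] Aizenman, M. and Newman, C. M. (1984). Tree graph inequalities and critical behavior in percolation models. *J. Statist. Phys.* **36,** 107–143.

[2] Avdoshkin, A. and Dymarsky, A. (2020). Euclidean operator growth and quantum chaos. *Phys. Rev. Research* **2,** 043234.

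[3] Bouch, G. (2015). Complex-time singularity and locality estimates for quantum lattice systems. *J. Math. Phys.* **56,** 123303.

[4] Burdzy, K. and Pal, S. (2020). Twin peaks. *Random Struct. Algor.* **56,** 432–460.

[5] Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, vol. I, second ed. Springer, New York.

[6] Dickman, R., Wang, J.-S. and Jensen, I. (1991). Random sequential adsorption: series and virial expansions. *J. Chem. Phys.* **94,** 8252–8257.

[7] Evans, J. W. (1993). Random and cooperative sequential adsorption. *Rev. Mod. Phys.* **65,** 1281–1329.

[8] Fan, Y. and Percus, J. K. (1992). Duality for random sequential adsorption on a lattice. *Combin. Probab. Comput.* **1,** 219–222.

[9] Hofer-Temmel, C. (2017). Shearer's point process, the hard-sphere model, and a continuum Lovász local lemma. *Adv. Appl. Prob.* **49,** 1–23.

[10] Huber, M. L. and Wolpert, R. L. (2009). Likelihood-based inference for Matérn type-III repulsive point processes. *Adv. Appl. Prob.* **41,** 958–977.

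[11] Kendall, W. S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. Appl. Prob.* **32,** 844–865.

[12] Matérn, B. (1986). *Spatial Variation*, second ed. Springer, New York.

[13] Møller, J., Huber, M. L. and Wolpert, R. L. (2010). Perfect simulation and moment properties for the Matérn type III process. *Stoch. Proc. Appl.* **120,** 2142–2158.

[14] Nguyen, T. V. and Baccelli, F. (2013). On the generating functionals of a class of random packing point processes. arXiv:1311.4967.

[15] Penrose, M. D. (2001). Random parking, sequential adsorption, and the jamming limit. *Commun. Math. Phys.* **218,** 153–176.

[16] Rao, V., Adams, R. P. and Dunson, D. B. (2017). Bayesian inference for Matérn repulsive processes. *J. Roy. Stat. Soc.* B **79,** 877–897.

[17] Rényi, A. (1958). On a one-dimensional problem concerning random space filling. *Publ. Math. Inst. Hungar. Acad. Sci.* **3,** 109–127.

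[18] Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, second ed. De Gruyter, Berlin.

[19] Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Statist. Phys.* **118,** 1151–1261.

[20] Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* **5,** 241–245.

[21] Stoyan, D. and Stoyan, H. (1985). On one of Matérn's hard-core point process models. *Math. Nachr.* **122,** 205–214.

[22] Tasaki, H. (2024, revised 2026). Trees that can be grown in "too many" ways: Bouch's construction and a bound for every size. arXiv:2412.16912.
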